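# The Price of Global Balance in Online Fractional Programming for Markov Decision Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how quickly the linear fractional program of a Markov decision system can be solved online when the event probabilities are unknown. As in Neely's formulation, the controller picks one of K states before it sees each event. Its expected time averages must be within ε of optimal, meet L constraints to within ε, and meet global balance to within δ. Penalties and frame sizes are bounded, and the event and action sets are finite but arbitrarily large. For K ≥ 3 and small ε, we determine the worst-case convergence time up to a squared logarithm, with no mixing, Slater, or Lagrange multiplier assumption. It is 1/ε² + 1/(εδ) when balance is measured in the Euclidean norm. In the ℓ₁ norm it is 1/ε² + √d/(εδ), where d = min{K, L+1, 1/ε²}. Thus, for δ = ε, many states alone or many constraints alone cost only logarithmic factors, while the two together raise the ℓ₁ convergence time from 1/ε² to 1/ε³. The lower bounds come from explicit examples. The matching algorithms come from a minimax argument and are not claimed to be computationally efficient.**

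***Index Terms*— Converse bounds, convergence time, Markov decision systems, stochastic control**

## I. Introduction

Consider the Markov decision system of [1]. It has $K$ states and runs over frames $r\in\{0,1,2,\ldots\}$. Frame $r$ has a state $k[r]$, a random event $\omega[r]\in\Omega$, and an action $\alpha[r]\in\mathcal A(k[r],\omega[r])$. Through known functions, these determine:

1) A frame size $T[r]$.
2) Penalties $y_0[r],y_1[r],\ldots,y_L[r]$.
3) A probability vector $\boldsymbol P[r]$ for the next state.

The events are i.i.d. with an unknown distribution $p$. One wants to minimize the time average of $y_0$ per unit time, while keeping that of $y_l$ at or below a constant $c_l$ for each $l\in\{1,\ldots,L\}$.

The learning stage of [1] works on a *virtual system* in which the state is a decision. An algorithm first selects $k[r]$, using past events and private randomness. It then observes $\omega[r]$ and selects $\alpha[r]$. The Markov dynamics are replaced by a time average balance requirement. Write $\overline y_l[R]$ and $\overline T[R]$ for the expected averages over the first $R$ frames, and $\boldsymbol e_k$ for the $k$th unit vector. The errors at time $R$ are:

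$$gap[R]=\max_{0\le l\le L}\left(\frac{\overline y_l[R]}{\overline T[R]}-c_l\right),\qquad \boldsymbol h[R]=\frac1R\sum_{r=0}^{R-1}\mathbb E\big[\boldsymbol e_{k[r]}-\boldsymbol P[r]\big]$$

where $c_0$ denotes the unknown optimal value $ratio^{opt}$. For $q\in\{1,2\}$, we ask how large $R$ must be to ensure:

$$gap[R]\le\epsilon,\qquad \|\boldsymbol h[R]\|_q\le\delta \tag{1}$$

### A. Summary of Results

Under the assumptions of Section II, the worst-case answer is the following, up to a squared logarithm:

$$\Psi_2=\frac1{\epsilon^2}+\frac1{\epsilon\delta},\qquad \Psi_1=\frac1{\epsilon^2}+\frac{\min\{\sqrt K,\sqrt{L+1},1/\epsilon\}}{\epsilon\delta}\tag{2}$$

For comparison, Theorem 1 of [1] gives $O(1/(\epsilon\min\{\epsilon,\delta\}^2))$ for fixed $K$ and $L$, which is cubic when $\delta=\epsilon$. By (2), the dependence on $1/\delta$ can be made essentially linear, and no better.

In the Euclidean norm, the cube can be replaced by a square at only a logarithmic price in $K$ and $L$. In the $\ell_1$ norm it cannot. There, 3 is the best exponent for any bound that is polylogarithmic in both $K$ and $L$.

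### B. Example: A System with Resets

The $\ell_1$ norm has an operational meaning. Suppose the actual Markov system is run, but an operator may overwrite the state between frames, for instance by moving a robot or rebooting a device. Let $N[R]$ count these *resets* during the first $R$ frames. The sum that defines $\boldsymbol h[R]$ telescopes between resets, so:

$$\|\boldsymbol h[R]\|_1\le 2(1+\mathbb E[N[R]])/R\tag{3}$$

Our converse bounds therefore apply to every such operator. Our algorithm for $q=1$ is itself of this type, and we bound its expected number of resets directly.

### C. Prior Work on Convergence Time

The closest work is [2], which reduces the convergence time of the virtual system to $O(1/\epsilon^2)$ when $\delta$ is of order $\epsilon$. That result is for fixed $K$ and $L$, unit frames, and a Lagrange multiplier assumption. An $\Omega(1/\epsilon^2)$ converse for renewal systems is in [3]. Our Theorem 3 shows that, in the $\ell_1$ norm, the coefficient of $1/\epsilon^2$ must grow polynomially with $\min\{K,L\}$, even when all multipliers are zero.

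Optimal sample bounds for discounted, unconstrained problems with observed i.i.d. events are in [4]. Constrained average reward problems are treated in [5][6], with bounds that grow with the number of state-action pairs and with bias spans. These quantities can be arbitrarily large here. Those works do not study the tradeoff (1).

Several of our tools come from elsewhere:

- Rare transitions are a standard source of lower bounds [7]. The use of Šidák's inequality [8] to find flat vectors is familiar in discrepancy theory [9].
- Coupling successive decisions so that they seldom change goes back to [10]. A tradeoff resembling (2), for convex optimization with few switches, is in [11]. A balancing walk with a Gaussian starting point appears in [12].
- Passing to a Bayesian problem and bounding information follows [13][14]. We also use the conditioning device of [15] and the replacement of a policy by its conditional action distributions [16].

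## II. Optimality and Convergence Time

### A. Assumptions

The sets $\Omega$ and $\mathcal A(k,\omega)$ are finite and nonempty. This is more restrictive than [1], but no bound below depends on their sizes. We normalize so that:

$$|y_l[r]|\le1,\qquad |c_l|\le 1,\qquad 1\le T[r]\le T^{max}$$

A *$(k,\omega)$-only policy* draws its action from a fixed distribution that depends on the current state and event. It induces a transition matrix $P^*$. Pair it with any probability vector $\pi$ satisfying $\pi=\pi P^*$, and take one-frame expectations with the state drawn from $\pi$. The pair is *feasible* if $\mathbb E[y_l]\le c_l\mathbb E[T]$ for all $l\ge1$.

*Assumption 1:* A feasible pair exists. In this case we call $p$ *feasible*.

Define $ratio^{opt}\in[-1,1]$ as the least value of $\mathbb E[y_0]/\mathbb E[T]$ over feasible pairs. It is attained by compactness. The states need not communicate.

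### B. The Optimal Convergence Time

Define $R_q$ as the least integer with the following property. Every system with at most $K$ states and at most $L$ constraints has an algorithm that satisfies (1) for all feasible $p$ and all $R\ge R_q$. The algorithm may depend on the system, $q$, $\epsilon$, and $\delta$, but not on $p$.

*Theorem 1:* Let $K\ge3$, $L\ge0$, $0<\epsilon\le1/180$, and $0<\delta\le1$. For $q\in\{1,2\}$:

$$c\,\Psi_q\le R_q\le C\,\Psi_q\log^2\!\left(\frac{K(L+1)}{\epsilon\delta}\right)$$

where $c>0$ is absolute and $C$ depends only on $T^{max}$.

Section III proves the lower bound and Section IV proves the upper bound.

Logarithms are natural. We write $KL$ for relative entropy, $I$ for mutual information, and $TV$ for total variation distance. We use Pinsker's inequality $\|\mu-\mu'\|_1\le\sqrt{2KL(\mu\|\mu')}$ and the variational inequality:

$$\mathbb E_\mu[F]\le KL(\mu\|\mu')+\log\mathbb E_{\mu'}[e^F]\tag{4}$$

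## III. Converse Bounds

Both examples have unit frames and uncontrolled transitions. The bounds hold even for algorithms that know $R$ and satisfy (1) only at that time.

Let $x=\frac1R\sum_{r<R}\mathbb E[\boldsymbol e_{k[r]}]$ and $x'=\frac1R\sum_{r<R}\mathbb E[\boldsymbol P[r]]$, so that $\boldsymbol h[R]=x-x'$. We drop the argument $R$ in this section.

### A. A Three-State Example

*Theorem 2:* Let $0<\epsilon\le1/16$ and $\delta>0$. There is a system with three states and no constraints on which any algorithm that satisfies (1) with $q=2$ for all $p$ has $R\ge\Psi_2/768$.

*Proof:* Let $\Omega=\{0,1,2\}$, with a single action. State 3 is absorbing. From $k\in\{1,2\}$, the next state is $k$ if $\omega=0$, and is $\omega$ otherwise. The penalty $y_0$ is $1$, $-1$, or $0$ when the next state is 1, 2, or 3, respectively.

Put $\gamma=8\epsilon$ and $\beta=2\delta/(2\delta+\epsilon)$. For $\sigma\in\{-1,1\}$ define:

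$$p^\sigma=\big(1-\beta,\ \beta(1+\sigma\gamma)/2,\ \beta(1-\sigma\gamma)/2\big)$$

Then $ratio^{opt}=\min\{0,\sigma\gamma\}$. Let $z=x_1+x_2$. Because $k[r]$ is independent of $\omega[r]$:

$$\overline y_0=x_1'-x_2'=(1-\beta)(x_1-x_2)+\beta z\sigma\gamma=z\sigma\gamma+\frac{1-\beta}{\beta}(h_1-h_2)$$

Under (1), the last term has magnitude at most $\epsilon$. Hence $z\le1/4$ when $\sigma=1$, and $z\ge3/4$ when $\sigma=-1$.

The two laws of the first $R$ events therefore have total variation distance at least $1/2$. Pinsker's inequality gives:

$$\frac12\le R\beta\gamma\log\frac{1+\gamma}{1-\gamma}\le3R\beta\gamma^2$$

Substituting $\beta$ and $\gamma$ proves the result. □

### B. A Hadamard Example

In the next example, the controller must cancel $M$ unknown means, each of order $\epsilon$. It can learn them from rare events, or it can remove them by distorting the state frequencies. The distortion has $\ell_1$ size of order $\epsilon\sqrt M$, because it must be spread over many states.

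*Theorem 3:* Let $\epsilon,\delta>0$. Let $M+1\ge2$ be a power of two with $180\epsilon\sqrt M\le1$. There is a system with $M+1$ states, $2M$ constraints, and $y_0\equiv0$ on which any algorithm that satisfies (1) with $q=1$ for all feasible $p$ has:

$$R\ge10^{-7}\left(\frac1{\epsilon^2}+\frac{\sqrt M}{\epsilon\delta}\right)$$

*Proof:* Put $n=M+1$, $\gamma=60\epsilon$, and $\beta=\delta/(\delta+\epsilon\sqrt M)$. Delete the all-ones column from the Sylvester Hadamard matrix of order $n$. The remaining matrix $G\in\{-1,1\}^{n\times M}$ satisfies $G^\top G=nI$ and $G^\top\boldsymbol1=0$. Let $G_k$ be its $k$th row.

*The system.* Let $\Omega=\{0,\ldots,n\}$. The next state $k'$ equals the current state if $\omega=0$, and equals $\omega$ otherwise. An action is a vector $\alpha\in\{-1,1\}^M$. Define:

$$v=(G_{k'}-3\gamma\alpha)/2\in[-1,1]^M$$

The constraint penalties are the coordinates of $v$ and of $-v$, with all $c_l=0$.

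*The distributions.* Define:

$$\mathcal S=\{\sigma\in\mathbb R^M:\|\sigma\|_\infty\le3,\ \|G\sigma\|_\infty\le3\sqrt M\}$$

For $\sigma\in\mathcal S$, the vector $\nu=(\boldsymbol1+\gamma G\sigma)/n$ is a probability vector, and $G^\top\nu=\gamma\sigma$. Let $p^\sigma(0)=1-\beta$ and $p^\sigma(j)=\beta\nu_j$ for $j\ge1$.

The stationary distribution is $\nu$. Random actions with mean $\sigma/3$ give $\mathbb E[v]=0$, so $p^\sigma$ is feasible. Bounding relative entropy by the $\chi^2$ divergence gives:

$$KL(p^\sigma\|p^0)\le\beta\gamma^2\|\sigma\|_2^2\le9\beta\gamma^2M\tag{5}$$

*What (1) requires.* Independence of $k[r]$ and $\omega[r]$ gives $x'=(1-\beta)x+\beta\nu$. Thus $x'=\nu+\frac{1-\beta}{\beta}\boldsymbol h$. Let $\overline v$ and $\overline\alpha$ be the expected averages under $p^\sigma$. Then:

$$\gamma\|\sigma\|_2^2-3\gamma\,\sigma\cdot\overline\alpha=2\sigma\cdot\overline v-\frac{1-\beta}{\beta}(G\sigma)\cdot\boldsymbol h$$

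By (1), $\|\overline v\|_\infty\le\epsilon$ and $\|\boldsymbol h\|_1\le\delta$. Also $(1-\beta)/\beta=\epsilon\sqrt M/\delta$. So every $\sigma\in\mathcal S$ satisfies:

$$\gamma\|\sigma\|_2^2-3\gamma\,\sigma\cdot\overline\alpha\le6\epsilon M+3\epsilon M=9\epsilon M\tag{6}$$

*What can be learned.* Let $\mathcal N$ be the standard Gaussian law on $\mathbb R^M$. Draw $\sigma$ from the law $\mu$ obtained by conditioning $\mathcal N$ on $\mathcal S$.

Šidák's inequality [8] states that a centered Gaussian vector $(\xi_i)$ with any covariance satisfies $\Pr[|\xi_i|\le a_i\ \forall i]\ge\prod_i\Pr[|\xi_i|\le a_i]$. The set $\mathcal S$ is defined by $2M+1\le3M$ such conditions, each at three standard deviations. Hence:

$$KL(\mu\|\mathcal N)=-\log\mathcal N(\mathcal S)\le-3M\log(0.9973)\le M/100$$

Applying (4) with $F=-\|\sigma\|_2^2/2$ gives:

$$\mathbb E\|\sigma\|_2^2\ge M(\log2-1/50)\ge2M/3\tag{7}$$

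Suppose $R\le1/(2700\beta\gamma^2)$. Compare the joint law of $\sigma$, the events, and the actions with a reference law under which $\sigma\sim\mathcal N$ and the same algorithm is fed events from $p^0$. By (5), the relative entropy is at most $M/100+M/300\le M/72$.

Under the reference law, $\alpha[r]$ is independent of $\sigma$, so $\log\mathbb E[e^{\sigma\cdot\alpha[r]/6}]=M/72$. Thus (4) gives $\mathbb E[\sigma\cdot\alpha[r]]\le M/6$ under the true law, for every $r<R$.

Together with (7), this shows that the left side of (6) has mean at least $\gamma M/6=10\epsilon M$, a contradiction. Hence $R>1/(2700\beta\gamma^2)$, which implies the result. □

Zero Lagrange multipliers are valid in this example because $y_0\equiv0$. A Slater condition does not help either. To see this, add a bit $a\in\{0,1\}$ to the action, set $y_0=a$, and use the constraint penalties $(\pm v_l-a)/2$. Each $p^\sigma$ now admits slack $1/2$ and has $ratio^{opt}=0$. Yet $gap[R]\le\epsilon/3$ still forces $\|\overline v\|_\infty\le\epsilon$.

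*Proof:* (Theorem 1, lower bound) Theorem 2 covers $q=2$. Since $\|\boldsymbol h\|_2\le\|\boldsymbol h\|_1$, it also covers $q=1$ with $L\le1$.

For $q=1$ and $L\ge2$, apply Theorem 3 with the largest $M$ of the form $2^i-1$ that does not exceed $\min\{K-1,L/2,(180\epsilon)^{-2}\}$. This $M$ is at least a third of that minimum. □

## IV. Online Learning over Blocks

Fix $q\in\{1,2\}$ and a positive integer $V$. Define:

$$m_1=\min\{K,L+1\},\qquad m_2=1,\qquad\Lambda_B=\log\big(3K(L+1)(B+1)\big)$$

In this section, $C$ denotes an absolute constant whose value may change.

### A. Blocks and Plans

A *block* consists of $V$ consecutive frames. A *block controller* chooses the first state of each block freely. Within the block, it draws each next state from $\boldsymbol P[r]$ using fresh randomness. All of its decisions are causal, so it is a valid algorithm for the virtual system.

Fix a function $\boldsymbol u(k,\omega,\alpha)\in[-1,1]^{L+1}$. For block $b$ define:

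- $s_b$, its first state, and $t_b$, the state produced by its last transition.
- $\Delta_b=\boldsymbol e_{s_b}-\boldsymbol e_{t_b}$.
- $Y_b$, the average of $\boldsymbol u$ over its $V$ frames.

In a run of $B$ blocks, let $N$ count the resets, that is, the indices $b<B$ with $s_{b+1}\ne t_b$.

For $\eta,\zeta\ge0$, an *$(\eta,\zeta)$-plan for $p$* is a randomized controller for one block that satisfies $\mathbb E[Y_l]\le\eta$ for all $l$ and $\|\mathbb E[\Delta]\|_q\le\zeta$ under $p$. It may be designed with knowledge of $p$.

### B. Known Probabilities

Repeating a plan independently can cause a reset in almost every block. The next lemma reduces the number of resets by keeping the state independent of a virtual queue with a Gaussian initial backlog.

*Lemma 1:* Suppose $p$ has an $(\eta,\zeta)$-plan whose first state has law $\pi$. Then there is a controller for $B$ blocks, depending on $p$, such that every $s_b$ has law $\pi$ and:

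$$\mathbb E\Big[\max_{l,\ 0\le j\le B}\sum_{b\le j}Y_{b,l}\Big]\le B\eta+5\sqrt{B\Lambda_B}\tag{8}$$

Further:

$$\mathbb E[N]\le B\zeta+\sqrt{m_1B}\quad\text{if }q=1\tag{9}$$

$$\mathbb E\Big[\max_{j\le B}\Big\|\sum_{b\le j}\Delta_b\Big\|_2\Big]\le B\zeta+3\sqrt B\quad\text{if }q=2\tag{10}$$

*Proof:* Recall that the expected maximum of $n$ centered sub-Gaussian variables with variance parameter $a$ is at most $\sqrt{2a\log n}$, regardless of their dependence.

For $q=2$, repeat the plan independently. Hoeffding's lemma gives (8). Doob's $L^2$ inequality and $\|\Delta_b\|_2^2\le2$ give (10).

Now let $q=1$. For $\pi_k>0$, let $g(k)=\mathbb E[Y|s=k]-\mathbb E[Y]$ under the plan. The matrix $\Sigma=\sum_k\pi_kg(k)g(k)^\top$ has rank at most $m_1$ and diagonal entries at most 1.

Draw $Z_1$ from the centered Gaussian law with covariance $B\Sigma$. Draw $s_1\sim\pi$ independently. In block $b$:

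- Run the plan conditioned on first state $s_b$, with fresh randomness.
- Update $Z_{b+1}=Z_b+g(s_b)$.
- Generate $s_{b+1}$ from $t_b$ by a maximal coupling between the conditional law of $t_b$ given $Z_{b+1}$ and the law $\pi$.

By construction, $s_b$ has law $\pi$ and is independent of $Z_b$. Hence the pair $(s_b,t_b)$ is independent of $Z_b$. Also, by induction, $Z_b$ has the law of $Z_1$ plus $b-1$ independent copies of $g(s_1)$.

To prove (8), write:

$$\sum_{b\le j}Y_b=j\,\mathbb E[Y]+Z_{j+1}-Z_1+\sum_{b\le j}\big(Y_b-\mathbb E[Y|s=s_b]\big)$$

The last sum is a martingale. By Hoeffding's lemma, the coordinates of the three random terms are sub-Gaussian with parameters $2B$, $B$, and $B$. Bounding their maxima separately gives (8), since $2+2\sqrt2<5$.

To prove (9), let $\tau=\sum_k\pi_kTV(Z_1+g(k),Z_1)$, and let $\Sigma^+$ be the pseudoinverse of $\Sigma$. Each $g(k)$ lies in the range of $\Sigma$. The Pinsker and Jensen inequalities give:

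$$\tau\le\sum_k\frac{\pi_k}2\sqrt{\frac{g(k)^\top\Sigma^+g(k)}{B}}\le\frac12\sqrt{\frac{m_1}B}$$

Adding independent noise cannot increase total variation. So the law of $(Z_{b+1},t_b)$ is within $\tau$ of that of $(Z_b,t_b)$. The latter is a product law, and it is within $\tau+\zeta/2$ of $\mathrm{law}(Z_{b+1})\times\pi$.

The reset probability equals the distance from the law of $(Z_{b+1},t_b)$ to this last product. It is therefore at most $2\tau+\zeta/2$. Summing over blocks proves (9). □

### C. Unknown Probabilities

A *stored sample* is an event observed before the controller starts. The next lemma removes knowledge of $p$ at a cost that is only logarithmic in $K$ and $L$.

*Lemma 2:* Let $\mathcal P$ be a set of distributions, each having an $(\eta,\zeta)$-plan. Let $\pi^p$ be the law of the first state of the plan for $p$, and fix $f\in[0,1]^K$. Put:

$$A=B\eta+\sqrt{B\Lambda_B},\qquad A'=B\zeta+\sqrt{B(m_q+\Lambda_B)}$$

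There is a single controller for $B$ blocks, using $2BV$ stored samples, such that for every $p\in\mathcal P$:

(a) $\mathbb E[\sum_{b\le j}Y_{b,l}]\le100A$ for all $l$ and all $j\le B$.

(b) If $q=1$, then $\mathbb E[N]\le100A'$. If $q=2$, then $\|\mathbb E[\sum_{b\le j}\Delta_b]\|_2\le100A'$ for all $j\le B$.

(c) $\frac1B\sum_b\mathbb E[f(s_b)]\le\pi^p\cdot f+1/4$.

*Proof:* A *test* is a tuple $\theta=(p,l,j,\phi,j')$ with $p\in\mathcal P$, $0\le l\le L$, $j,j'\in\{0,\ldots,B\}$, and $\phi\in\mathbb R^K$ with $\|\phi\|_2\le1$. Define:

$$\Gamma=\sum_{b\le j}Y_{b,l},\qquad\Gamma'=\begin{cases}N&\text{if }q=1\\ \sum_{b\le j'}\phi\cdot\Delta_b&\text{if }q=2\end{cases}$$

We first let $\theta$ have a known prior with finite support. Steps 1–4 construct a controller that does not see $\theta$ and that satisfies, on average over the prior:

$$\mathbb E[\Gamma]\le10A,\qquad\mathbb E[\Gamma']\le10A',\qquad\mathbb E[f(s_b)-\pi^p\cdot f]=0\ \ \forall b\tag{11}$$

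*Step 1: A reference experiment.* Draw $\theta$. Draw event blocks $X_1,\ldots,X_B$ and spare events $W_1,W_2,\ldots$, with all entries i.i.d. from $p$. Write $X_b=(X_{b,0},\ldots,X_{b,V-1})$. Run the controller of Lemma 1 for $p$ on $X_1,\ldots,X_B$. Let $k_{b,i}$ and $\alpha_{b,i}$ be its state and action in frame $i$ of block $b$, with $k_{b,V}=t_b$. Call the resulting law $Q$.

For an integer $n\ge0$, define the array $D=(X_1,\ldots,X_B,W_1,\ldots,W_n)$. Let $D_{b,i}$ be $D$ with the entries $X_{b,i},\ldots,X_{b,V-1}$ removed. Thus $D_{b,0}$ omits all of block $b$, and $D_{b,V}=D$. Define, under $Q$:

$$I_b=I\big((l,j);X_b\,|\,D_{b,0}\big)+I(s_b;X_b\,|\,D_{b,0})+\sum_{i=0}^{V-1}I(k_{b,i};X_{b,i}\,|\,D_{b,i})$$

We claim that some $n<BV$ gives $\sum_bI_b\le3\Lambda_B$. Let $U$ be $D_{b,i}$ without its spare events. Given $\theta$, causality makes $(k_{b,i},U)$ independent of the i.i.d. sequence $X_{b,i},W_1,W_2,\ldots$. Therefore:

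$$I(k_{b,i};X_{b,i}\,|\,D_{b,i})=I(k_{b,i};W_{n+1}\,|\,U,W_1,\ldots,W_n)$$

By the chain rule, these terms sum over $n$ to at most $\log K$.

In the first two terms of $I_b$, we can likewise replace $X_b$ by $(W_{n+1},\ldots,W_{n+V})$. Each chain rule increment is then counted at most $V$ times as $n$ varies. So these terms sum over $n$ to at most $V\log((L+1)(B+1))$ and $V\log K$, respectively.

The average of $I_b$ over $0\le n<BV$ is thus at most $3\Lambda_B/B$, which proves the claim. Fix such an $n$ and put $\kappa_b=\sqrt{2I_b}$. Then:

$$\sum_b\kappa_b\le\sqrt{6B\Lambda_B}\tag{12}$$

*Step 2: A rule for one block.* Consider the following rule for block $b$:

- Draw $s_b$ from $Q(s_b\,|\,D_{b,0})$.
- In frame $i$, draw the action from $Q(\alpha_{b,i}\,|\,D_{b,i+1},k_{b,i})$, and then make the system's transition.

If a conditioning event has probability zero, make any admissible choice. Let $P_b$ be the law obtained when $(\theta,D)$ is distributed as in $Q$ and this rule is used.

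Let $a_i$ be the relative entropy of the $Q$-law of $(D_{b,i},k_{b,i})$ with respect to its $P_b$-law. Then $a_0=0$. Under $P_b$, the event $X_{b,i}$ is independent of $k_{b,i}$ given $D_{b,i}$. Appending $X_{b,i}$ therefore raises the relative entropy by exactly $I(k_{b,i};X_{b,i}|D_{b,i})$. Appending the action and next state adds nothing, because the two laws use the same conditional distributions for them. Discarding the old state and action cannot increase it. Thus:

$$a_{i+1}\le a_i+I(k_{b,i};X_{b,i}\,|\,D_{b,i})$$

The relative entropy for $(D,s_b)$ is $I(s_b;X_b|D_{b,0})$. By Pinsker's inequality, the $Q$-law and the $P_b$-law of each of the following are within $\kappa_b$ in $\ell_1$ distance:

$$(D_{b,i+1},k_{b,i},\alpha_{b,i}),\qquad(D,s_b),\qquad(D,t_b)\tag{13}$$

*Step 3: Joining the blocks.* The controller fills an array $D$ with $BV+n\le2BV$ stored samples. During block $b$, it overwrites $X_b$ with the live events as they arrive, and takes the actions of Step 2. The pair consisting of $\theta$ and the current array always has the same law as $(\theta,D)$.

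The controller maintains the following invariant. Given $\theta$ and all stored and live events, $s_b$ has law $Q(s_b|D_{b,0})$, evaluated on the array in use during block $b$. It draws $s_1$ directly from this law.

If the invariant holds for $b$, then the corresponding conditional law of $t_b$ is $P_b(t_b|D)$, evaluated on the array at the end of block $b$. The controller generates $s_{b+1}$ from $t_b$ by a maximal coupling between this law and $Q(s_{b+1}|D_{b+1,0})$. Both laws are functions of the current array, so this step is causal and preserves the invariant.

Consequently $\theta$, the array at the end of block $b$, and the trajectory in block $b$ have joint law $P_b$. By (13) and the triangle inequality, the probability of a reset after block $b$ is:

$$\mathbb E\Big[TV\big(P_b(t_b|D),P_{b+1}(s_{b+1}|D)\big)\Big]\le\frac{\kappa_b}2+Q(t_b\ne s_{b+1})+\frac{\kappa_{b+1}}2$$

With (9) and (12), this proves $\mathbb E[\Gamma']\le10A'$ for $q=1$. The equality in (11) holds because $s_b$ has the same marginal law under $P_b$ and $Q$.

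*Step 4: Penalties and Euclidean balance.* For a part $F$ of the array, define the vector:

$$w_b(F)=\mathbb E\big[\boldsymbol e_l1_{\{j\ge b\}}\,|\,F\big]\in\mathbb R^{L+1}$$

Its $\ell_1$ norm is at most 1. Let $\boldsymbol u_{b,i}$ be the value of $\boldsymbol u$ in frame $i$ of block $b$. Under $P_b$, the pair $(k_{b,i},\alpha_{b,i})$ is independent of $\theta$ given $D_{b,i+1}$. So the contribution of this frame to $V\mathbb E[\Gamma]$ is:

$$\begin{aligned}\mathbb E_{P_b}[w_b(D_{b,i+1})\cdot\boldsymbol u_{b,i}]&\le\mathbb E_Q[w_b(D_{b,i+1})\cdot\boldsymbol u_{b,i}]+\kappa_b\\&\le\mathbb E_Q[w_b(D)\cdot\boldsymbol u_{b,i}]+2\kappa_b\end{aligned}$$

The first inequality uses (13). The second uses:

$$\mathbb E\|w_b(D)-w_b(D_{b,i+1})\|_1\le\sqrt{2I((l,j);D\,|\,D_{b,i+1})}\le\kappa_b$$

All weights now depend on the same array $D$. The quantity $\sum_bw_b(D)\cdot Y_b$ is a convex combination of the partial sums in (8). Hence (8) and (12) give:

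$$\mathbb E[\Gamma]\le B\eta+(5+2\sqrt6)\sqrt{B\Lambda_B}\le10A$$

For $q=2$, put $\phi_b(D)=\mathbb E[\phi1_{\{j'\ge b\}}|D]$. Its entries lie in $[-1,1]$. Under $P_b$, the trajectory is independent of $\theta$ given $D$. By (13):

$$\mathbb E[\Gamma']=\sum_b\mathbb E_{P_b}[\phi_b(D)\cdot\Delta_b]\le\mathbb E_Q\Big[\sum_b\phi_b(D)\cdot\Delta_b\Big]+2\sum_b\kappa_b$$

The sum inside $\mathbb E_Q$ is at most $\max_j\|\sum_{b\le j}\Delta_b\|_2$. Now (10) and (12) complete the proof of (11).

*Step 5: Removing the prior.* Consider the zero-sum game between controllers and tests whose payoff is the expectation of:

$$\Phi=\Big(\frac1B\sum_bf(s_b)-\pi^p\cdot f\Big)+\frac{\Gamma}{80A}+\frac{\Gamma'}{80A'}$$

By (11), every finitely supported prior has a response with payoff at most $1/4$. There are finitely many deterministic controllers, so their mixtures form a compact simplex. The minimax theorem, applied to each finite set of tests, and compactness give one mixture with $\mathbb E[\Phi]\le1/4$ for every test.

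Note that $\Gamma=0$ when $j=0$, that $\Gamma'\ge0$ when $j'=0$, and that the term in parentheses is at least $-1$. Taking $j'=0$ proves (a). Taking $j=0$ and maximizing over $\phi$ proves (b). Taking $j=j'=0$ proves (c). □

### D. Learning the Optimal Ratio

Lemma 2 needs a known function $\boldsymbol u$, but $ratio^{opt}$ is unknown. For $c\in[-1,1]$ define:

$$\boldsymbol u^c=\frac{1}{2T^{max}}\big(y_0-cT,\ y_1-c_1T,\ \ldots,\ y_L-c_LT\big)$$

We do not need an accurate estimate of $ratio^{opt}$. It suffices to find a value that is not much larger and that has a good plan. For a sufficiently large absolute constant $C_0$, put:

$$\eta_B=C_0\sqrt{\Lambda_B/B},\qquad\zeta_B=C_0\sqrt{(m_q+\Lambda_B)/B}$$

*Lemma 3:* Let $B=2^i$ with $i\ge1$. From $45(i+1)BV$ samples, one can select $\hat c\in[-1,1]$ with the following property. For every feasible $p$, with probability at least $1-1/B$, we have $\hat c\le ratio^{opt}+1/B$ and $p$ has an $(\eta_B,\zeta_B)$-plan for $\boldsymbol u^{\hat c}$.

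*Proof:* Fix a multiple $c$ of $1/B$ in $[-1,1]$. Add an absorbing *idle* state that has $\boldsymbol u^c=0$ and cannot be entered by a transition from the original states.

In the enlarged system, every feasible $p$ has a $(0,0)$-plan. If $ratio^{opt}\le c$, use an optimal $(k,\omega)$-only policy started from its stationary distribution. Otherwise, stay idle.

Apply Lemma 2 to these plans, with $f$ the indicator of the idle state. Let $a_c$ be the expected fraction of non-idle blocks under the resulting controller. It has two properties.

First, if $ratio^{opt}\le c$, then $a_c\ge3/4$ by part (c).

Second, if $a_c\ge1/4$, then $p$ has an $(\eta_B,\zeta_B)$-plan for $\boldsymbol u^c$ in the original system. To construct it, use knowledge of $p$ to simulate the controller, including its stored samples, up to the start of a uniformly random block. Condition on that block being non-idle, and play it on live events. Idle blocks have $Y_b=0$ and $\Delta_b=0$, so this plan satisfies:

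$$\mathbb E[Y]=\frac{\mathbb E[\sum_bY_b]}{Ba_c},\qquad\mathbb E[\Delta]=\frac{\mathbb E[\sum_b\Delta_b]}{Ba_c}$$

Parts (a) and (b) give the required bounds, using $\|\sum_b\Delta_b\|_1\le2N+2$ when $q=1$. The extra state affects only the constant $C_0$.

Estimate $a_c$ by averaging $15(i+1)$ independent simulated runs, each using $3BV$ samples. The same samples serve all $2B+1$ values of $c$. By Hoeffding's inequality, all estimates have error less than $1/4$, except with probability at most:

$$2(2B+1)e^{-15(i+1)/8}\le1/B$$

Let $\hat c$ be the least $c$ whose estimate is at least $1/2$, or $1$ if there is none. The two properties prove the lemma. □

### E. The Algorithm

Divide time into phases $i=0,1,2,\ldots$. Phase $i$ contains $200(i+1)$ *epochs*, each consisting of $B=2^i$ blocks. Use any block controller in phase 0. In phase $i\ge1$:

- Use $45(i+1)BV$ events from the preceding phase to select $\hat c$ by Lemma 3.
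- Set aside another $2BV$ events from the preceding phase as stored samples.
- Take the controller of Lemma 2 for $\boldsymbol u^{\hat c}$ and $f=0$, with $\mathcal P$ the set of all distributions that have an $(\eta_B,\zeta_B)$-plan for $\boldsymbol u^{\hat c}$. Run it afresh in each epoch, starting from the same stored samples.

The preceding phase contains $100iBV\ge(45(i+1)+2)BV$ events, so enough samples are available.

### F. Performance of the Algorithm

*Theorem 4:* Suppose the assumptions of Section II-A hold. For every integer $V\ge1$ and every $R\ge V$, the algorithm satisfies:

(a) $gap[R]\le CT^{max}\Lambda_R\sqrt{V/R}$.

(b) $\|\boldsymbol h[R]\|_q\le C\Lambda_R\sqrt{m_q/(VR)}$, and also $\|\boldsymbol h[R]\|_1\le4/V$.

(c) If $q=1$, then $\mathbb E[N[R]]\le C\Lambda_R\sqrt{m_1R/V}$.

*Proof:* Let $Y_b^*$ be the block average of $\boldsymbol u^c$ at $c=ratio^{opt}$. Consider an epoch of $B$ blocks, or an initial part of one that consists of whole blocks. Given $\hat c$, its stored and live events are i.i.d. from $p$.

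When Lemma 3 succeeds, Lemma 2 applies, and $Y^*_{b,l}\le Y_{b,l}+1/(2B)$ for all $l$. Failure has probability at most $1/B$, so it adds only a constant to each expected total. Summing over the blocks under consideration therefore gives:

$$\mathbb E\Big[\sum_bY^*_{b,l}\Big]\le C\sqrt{B\Lambda_B}$$

Likewise, $C\sqrt{Bm_q\Lambda_B}$ bounds the expected number of resets if $q=1$, including one at the epoch boundary. It bounds $\|\mathbb E[\sum_b\Delta_b]\|_2$ if $q=2$. All of these bounds hold trivially in phase 0.

Let frame $R-1$ lie in phase $S$. If $S\ge1$, then $R/V\ge100S2^S$. So, for every $S\ge0$:

$$\sum_{i=0}^S200(i+1)2^{i/2}\le C(S+1)2^{S/2}\le C\sqrt{\Lambda_RR/V}$$

Also $\Lambda_B\le\Lambda_R$ in all of these phases. Summing the reset bounds over epochs proves (c).

An incomplete final block has fewer than $V\le\sqrt{VR}$ frames. Summing the penalty bounds thus gives, for all $l\in\{0,\ldots,L\}$:

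$$\overline y_l[R]-c_l\overline T[R]\le CT^{max}\Lambda_R\sqrt{V/R}$$

Since $\overline T[R]\ge1$, this proves (a).

For $q=1$, the first bound in (b) follows from (c) and (3). For $q=2$, telescoping within blocks shows that $R\boldsymbol h[R]$ equals $\mathbb E[\sum_b\Delta_b]$ over the complete blocks, plus a vector of norm at most 2. Summing over epochs gives the bound. The second bound in (b) follows from (3) and $N[R]\le R/V$. □

*Proof:* (Theorem 1, upper bound) If $q=1$ and $m_1>1/\epsilon^2$, take $V=\lceil4/\delta\rceil$. Otherwise take $V=\lceil\epsilon\sqrt{m_q}/\delta\rceil$. In both cases $V/\epsilon^2\le5\Psi_q$.

Suppose $R\ge C(T^{max})^2\Lambda_R^2V/\epsilon^2$ with $C$ sufficiently large. Theorem 4(a) gives $gap[R]\le\epsilon$. In the first case, part (b) gives $\|\boldsymbol h[R]\|_1\le4/V\le\delta$. In the second case it gives $\|\boldsymbol h[R]\|_q\le\epsilon\sqrt{m_q}/V\le\delta$.

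Finally, $\Psi_q\le2/(\epsilon^2\delta)$. So the condition on $R$ holds for all $R$ beyond a sufficiently large multiple, depending only on $T^{max}$, of $\Psi_q\log^2(K(L+1)/(\epsilon\delta))$. □
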